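\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,natbib}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\eps}{\epsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\nm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title{Portfolio Optimization under a Nearly Markovian Fractional Stochastic Environment: the Jump at $H=1/2$}
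\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an investor with power utility whose Sharpe ratio is a bounded smooth function of a fractional Ornstein--Uhlenbeck factor with Hurst index $H$ and time scale $\eps$. As $H\to\half$, the factor converges to a Markovian one in $L^2$, uniformly in time. We ask whether the optimal certainty-equivalent rate also converges, uniformly in the horizon $T$. In general it does not. For fixed $\eps$, $\frac14\le H\le\frac34$ and $T>\eps$, we prove that this rate is a function of the single variable $(T/\eps)^{H-1/2}$, up to an $L^2$ error of order $(|H-\half|+\eps/T)^{1/6}$. The function is found by optimizing over mixtures of at most two Markovian models, and two can be necessary. This identifies the limit of the long-run rate as $H\uparrow\half$. If one then lets $\eps\to0$, the correct hedging demand is the Markovian one with its mean removed, and keeping the mean can be worse than not hedging at all.
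\end{abstract}

\section{Introduction}

The investment problem of \cite{Me69} has been solved approximately in many models where returns and volatility depend on a mean-reverting factor. In \cite{FH18b}, the factor is the stationary solution of
\[
\ud Y^{\eps,H}_t=-\frac a\eps Y^{\eps,H}_t\ud t+\frac1{\eps^H}\ud W^{(H)}_t ,
\]
where $W^{(H)}$ is a fractional Brownian motion with $H<\half$. The value is shown there to have an expansion $v^{(0)}+\sqrt\eps\,v^{(1)}$ of the Markovian form. That paper also remarks that the limits $\eps\to0$ and $H\uparrow\half$ cannot be exchanged. The remark raises a question: \emph{if the rough problem does not tend to the Markovian one as $H\uparrow\half$, what does it tend to?} We answer it for long horizons, without expanding in $\eps$.

\medskip
\noindent{\bf Motivation and related literature.}
Several results suggest that nothing happens at $H=\half$. At a fixed horizon, \cite{CR18} differentiate optimal utility with respect to $H$. \cite{RT16} bound the sensitivity to $H$ of functionals of fractional equations. \cite{HR22} show that ergodic means are H\"older continuous in $H$, uniformly in time.

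Power utility, however, is governed over long horizons by large deviations; see \cite{GR12} for Markovian factors. Large deviations depend on the spectral density of the factor near frequency zero. At zero this density vanishes for $H<\half$, is positive for $H=\half$, and is infinite for $H>\half$. Using the optimal fluctuation method, \cite{VM24} found that this changes the far tails of time integrals of powers of the factor. They also found oscillating optimal paths for the square when $H<\half$. We are not aware of an earlier identification of the limit $H\to\half$, $T\to\infty$ for general bounded functionals, or for the Merton problem. Table~\ref{tab} lists the closest results on the latter.

\begin{table}[H]
\centering
\caption{Approximations for the Merton problem with a mean-reverting factor.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
Paper & Hurst index & Regime & Result\\ \hline\hline
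\cite{GR12} & $H=\half$ & $T\to\infty$ & eigenvalue problem\\
\cite{FSZ17} & $H=\half$ & $\eps\to0$ & correction of order $\sqrt\eps$\\
\cite{FH18a} & fixed, $H>\half$ & $\eps\to0$ & correction of order $\eps^{1-H}$\\
\cite{FH18b} & fixed, $H<\half$ & $\eps\to0$ & correction of order $\sqrt\eps$\\
\cite{CR18} & $H\to\half$ & $\eps$, $T$ fixed & derivative in $H$\\
This paper & $H\to\half$ & $\eps$ fixed, $T\to\infty$ & function of $(T/\eps)^{H-1/2}$\\ \hline
\end{tabular}
\end{table}

\noindent{\bf Main results.}
We work with power utility, one factor, and a Sharpe ratio $\lambda$ that is bounded together with two derivatives. Theorem~\ref{thm_main} shows that, for fixed $\eps$ and $H\in[\frac14,\frac34]$, the optimal certainty-equivalent rate at horizon $T>\eps$ is
\[
\cR\big((T/\eps)^{H-1/2}\big)+O\big((|H-\half|+\eps/T)^{1/6}\big)\qquad\text{in }L^2 .
\]
The function $\cR$ is given by a four-parameter optimization built from Markovian eigenvalues. The Markovian long-run rate is $\cR(1)$, whereas the rough long-run rate tends to $\cR(0)$ as $H\uparrow\half$.

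Without correlation we compute $\cR$ by a Hopf--Lax formula, and $\cR(0)\ne\cR(1)$ for every $\eps$ if $\lambda^2$ is monotone and not constant. With correlation we expand $\cR$ for small $\eps$ and find the corresponding hedging demand. Finally, we give a model in which the optimum alternates between two Markovian phases.

The proof freezes a slow variable on time blocks, in the spirit of \cite{LP66}. The difficulty is that a nearly Brownian kernel acts on an unbounded number of separated time scales. We control all of them at once by an inequality for monotone functions and causal filters, of the type introduced by \cite{ZF68}. We were led to it by the theorem of \cite{CEX08} that the running average of a geometric Brownian martingale increases in convex order.

\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec_setup} describes the model and defines $\cR$. Section~\ref{sec_main} proves the approximation, derives its consequences, and compares them with the Markovian case. Section~\ref{sec_concl} concludes. The technical lemmas are proved in Appendix~\ref{app}.

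\section{Problem setup and preliminaries}\label{sec_setup}

The interest rate is zero, and the risky asset follows
\[
\ud S_t=S_t\big[\mu(Y^{\eps,H}_t)\ud t+\sigma(Y^{\eps,H}_t)\ud W^S_t\big],\qquad
Y^{\eps,H}_t=\frac1{\sqrt\eps}\int_{-\infty}^t\cK_H\Big(\frac{t-s}\eps\Big)\ud W^Y_s .
\]
The Brownian motions $W^S$ and $W^Y$ have correlation $\rho\in(-1,1)$. With $a>0$ and $\alpha=H-\half$, the kernel and its Laplace transform are
\begin{equation}\label{kernel}
\cK_H(t)=\frac1{\Gamma(1+\alpha)}\Big[t^{\alpha}-a\int_0^t(t-s)^\alpha e^{-as}\ud s\Big],\qquad \widehat\cK_H(s)=\frac{s^{-\alpha}}{s+a}.
\end{equation}
The kernel is in $L^2$, and $\cK_{1/2}(t)=e^{-at}$. For $H<\half$ it is also in $L^1$ \citep{GS18}, and \eqref{kernel} then gives $\int_0^\infty\cK_H=0$.

The investor starts with wealth $x$ and maximizes the expectation of $X_T^{1-\gamma}/(1-\gamma)$, where $\gamma>0$ and $\gamma\neq1$. She knows the history $\mathcal G_0$ of $W^Y$ before time $0$. We write her value as
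\[
V_0=\frac{\big(x\exp(TR^{\eps,H}_T)\big)^{1-\gamma}}{1-\gamma},
\]
which defines the $\mathcal G_0$-measurable \emph{certainty-equivalent rate} $R_T^{\eps,H}$. We keep the admissible strategies and model assumptions of \cite{FH18b}. In particular, $\lambda=\mu/\sigma$ is $C^2$, with $\lambda,\lambda',\lambda''$ bounded. The other assumptions are used only through \eqref{mdt}.

\subsection{Martingale distortion transformation}

Set $\beta=\rho(1-\gamma)/\gamma$ and $q=\gamma/(\gamma+(1-\gamma)\rho^2)$. The transformation of \cite{Te04} and \citet[Proposition~2.2]{FH19}, written under $\PP$, states that
\begin{equation}\label{mdt}
V_0=\frac{x^{1-\gamma}}{1-\gamma}\,\EE\Big[\exp\Big\{\frac{1-\gamma}{2\gamma}\int_0^T\lambda^2(Y^{\eps,H}_t)\ud t+\beta\int_0^T\lambda(Y^{\eps,H}_t)\ud W^Y_t\Big\}\,\Big|\,\mathcal G_0\Big]^q .
\end{equation}
We change time by setting $\tau=T/\eps$ and $W_t=\eps^{-1/2}W^Y_{\eps t}$. Then $Y^{\eps,H}_{\eps t}=g_t+Z^H_t$, where
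\[
g_t=\int_{-\infty}^0\cK_H(t-s)\ud W_s,\qquad Z^H_t=\int_0^t\cK_H(t-s)\ud W_s .
\]
For bounded Lipschitz functions $f,b$ and a progressively measurable process $Z$, define
\[
\cP_\tau(Z)=\frac1\tau\log\EE\exp\Big\{\int_0^\tau f(Z_t)\ud t+\int_0^\tau b(Z_t)\ud W_t\Big\},\qquad v=f+\half b^2 .
\]
This expectation is over $(W_t)_{t\ge0}$, with the history fixed. Formula \eqref{mdt} becomes
\begin{equation}\label{data}
R^{\eps,H}_T=\frac{q}{(1-\gamma)\eps}\,\cP_\tau(g+Z^H),\qquad b=\sqrt\eps\,\beta\lambda,\qquad v=\eps\,\frac{1-\gamma}{2q\gamma}\lambda^2 .
\end{equation}
We also consider strategies that invest the amount $(\vartheta/\sigma)(Y^{\eps,H}_t)X_t$, with $\vartheta$ bounded and Lipschitz. Solving for $X_T$ and integrating out the part of $W^S$ orthogonal to $W^Y$, one finds that their rate is
\begin{equation}\label{datafb}
\frac{1}{(1-\gamma)\eps}\,\cP_\tau(g+Z^H),\qquad b=\sqrt\eps\,\gamma\beta\vartheta,\qquad v=\eps(1-\gamma)\big(\vartheta\lambda-\half\gamma\vartheta^2\big).
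\end{equation}

\subsection{Markovian phases}

Let $\cE(b,v)$ be the principal eigenvalue of $\half\partial_y^2+(b(y)-ay)\partial_y+v(y)$, that is,
\begin{equation}\label{rayleigh}
\cE(b,v)=\sup\Big\{\int v\varphi^2\ud y-\half\int\big(\varphi'+(ay-b)\varphi\big)^2\ud y\;:\;\int\varphi^2\ud y=1\Big\}.
\end{equation}
This eigenvalue is simple and isolated, with a positive maximizer $\varphi$. It depends analytically on $(b,v)$ in the supremum norm \citep[Chapter~VII, \S4]{Ka76}.

Let $U=Z^{1/2}$ be the Ornstein--Uhlenbeck process started at $0$. Denote by $\Lambda_\ell(m,h)$ the quantity $\cP_\ell(U-m/a)$ computed with $b+h$ in place of $b$. By Lemma~\ref{lem_markov},
\begin{equation}\label{Lambda}
\Lambda(m,h):=\lim_{\ell\to\infty}\Lambda_\ell(m,h)=\half h^2+\cE(b+h-m,\,v+hb).
\end{equation}
We set
\[
L(m,w)=\inf_{h\in\RR}\{\Lambda(m,h)-hw\}.
\]
We call $(m,w)$ a \emph{phase}. It describes a Markovian factor shifted by $-m/a$, on paths where $W$ has mean slope $w$. The factor then has mean $(w-m)/a$.

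For $\kappa\ge0$, define
\begin{equation}\label{Pi}
\Pi(\kappa)=\sup_{\sw,\,\kappa'}\EE\,L(\sm,\sw),\qquad \sm=(1-\kappa)\,\EE\sw+(1-\kappa')(\sw-\EE\sw).
\end{equation}
Here $\sw$ is a random variable with \emph{at most two values}, and $\kappa'$ lies in the closed interval with endpoints $\kappa$ and $1$. Constant $\sw$ gives the one-phase value
\[
\Pi_1(\kappa)=\sup_wL\big((1-\kappa)w,w\big)\le\Pi(\kappa).
\]
For the data \eqref{data}, we put $\cR(\kappa)=\frac q{(1-\gamma)\eps}\Pi(\kappa)$.

The following picture explains \eqref{Pi}. By \eqref{kernel}, a drift of $W$ that varies on a long time scale $\Delta$ moves the fractional factor about $\Delta^\alpha$ times as much as it moves $U$. The mean drift lasts for the whole horizon and has gain $\kappa=\tau^\alpha$. An oscillation of period $\Delta$ has gain $\kappa'=\Delta^\alpha$. Many such oscillations could be superposed, but Theorem~\ref{thm_main} shows that one is enough.

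\subsection{Entropy representation and the slow variable}

Let $\QQ$ be equivalent to Wiener measure on $[0,\tau]$, with finite relative entropy. Then $\ud W=u\ud t+\ud\widetilde W$ for an adapted drift $u$ and a $\QQ$-Brownian motion $\widetilde W$. The entropy equals $\half\EE^\QQ\int_0^\tau u^2\ud t$ \citep{Fo85}. We write
\[
\nm u^2=\frac1\tau\EE^\QQ\!\int_0^\tau u_t^2\ud t,\qquad \nm Z_*=\nm{\,|Z|\wedge1},\qquad
J(Z,u)=\frac1\tau\EE^\QQ\!\int_0^\tau\big(f(Z_t)+b(Z_t)u_t-\half u_t^2\big)\ud t .
\]
The Gibbs variational principle gives
\begin{equation}\label{gibbs}
\cP_\tau(Z)=\max_\QQ J(Z,u).
\end{equation}
The maximum is attained when $\ud\QQ/\ud\PP$ is proportional to the exponential that defines $\cP_\tau(Z)$.

From now on, $C$ denotes constants that depend only on $a,f,b$, unless stated otherwise. Comparison with $u=0$ shows that the maximizer satisfies $\nm u\le C$. By the Cauchy--Schwarz inequality,
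\begin{equation}\label{stab}
|J(Z,u)-J(Z',u')|\le C(1+\nm u+\nm{u'})\big(\nm{Z-Z'}_*+\nm{u-u'}\big).
\end{equation}

Let $\tau>1$ and $\delta=1/\tau$. We denote by $k(\partial)$ the causal operator that multiplies Laplace transforms by $k(s)$. Put
\begin{equation}\label{psi}
\psi_0(s)=\Big(\frac{s+1}s\Big)^\alpha,\quad \psi(s)=\Big(\frac{s+1}{s+\delta}\Big)^\alpha,\quad
\widetilde u=\frac{\psi_0}\psi(\partial)u,\quad \cM u=(1-\psi)(\partial)\widetilde u=\widetilde u-\psi_0(\partial)u .
\end{equation}
Note that $\psi(0)=\tau^\alpha$. Lemma~\ref{lem_slow} shows that $\cM u$ varies slowly and that $Z^H$ is close to $U-\cM u/a$. Finally, with $\kappa_+=\max(\kappa,1)$, we define
\[
z(m,w)=\frac{(1-\kappa)w-m}{\kappa_+}.
\]

\section{Merton problem under a nearly Markovian fractional environment}\label{sec_main}

\subsection{Approximation of the value, uniformly in the horizon}

\begin{theo}\label{thm_main}
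Let $f,b$ be bounded and Lipschitz. For all $H\in[\frac14,\frac34]$ and $\tau>1$,
\[
\big\lVert\cP_\tau(g+Z^H)-\Pi(\tau^{H-1/2})\big\rVert_{L^2(\PP)}\le C\big(|H-\half|+1/\tau\big)^{1/6}.
\]
In particular, under the model assumptions, for all such $H$ and all $T>\eps$,
\[
\big\lVert R^{\eps,H}_T-\cR\big((T/\eps)^{H-1/2}\big)\big\rVert_{L^2(\PP)}\le C'\big(|H-\half|+\eps/T\big)^{1/6},
\]
where $C'$ depends on $a,\eps,\gamma,\rho,\lambda$ but not on $H$ or $T$.
\end{theo}

\begin{proof}
Set $\kappa=\tau^\alpha$ and $\eta=(|\alpha|+1/\tau)^{1/6}$. Both $\cP_\tau$ and $\Pi$ are bounded, so we may assume $\eta\le\half$. By Lemma~\ref{lem_slow}(ii),
\begin{equation}\label{history}
\EE\,\frac1\tau\int_0^\tau g_t^2\ud t=\frac1\tau\int_0^\tau\!\!\int_t^\infty\cK_H^2(s)\ud s\ud t\le C(\alpha^2+1/\tau).
\end{equation}
In view of \eqref{gibbs} and \eqref{stab}, it is enough to show $|\cP_\tau(Z^H)-\Pi(\kappa)|\le C\eta$. For $\alpha=0$ this follows from Lemma~\ref{lem_markov}, since $\Pi(1)=\sup_wL(0,w)=\Lambda(0,0)$.

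Assume $\alpha\ne0$. Since $\tau\ge\eta^{-6}$, we can divide $[0,\tau]$ into equal blocks of length $\ell\in[\half\eta^{-4},\eta^{-4}]$. Then
\[
\ell^{-1/4}\le2\eta,\qquad |\alpha|\ell\le\eta^2 .
\]
Let $[t]$ be the left endpoint of the block containing $t$, and let $U^\ell_t=\int_{[t]}^te^{-a(t-s)}\ud W_s$.

\medskip
\noindent\emph{Upper bound.}
Let $\QQ$ be the maximizer in \eqref{gibbs} for $Z^H$, with drift $u$. Put
\[
m=\cM u,\qquad \bar m_t=m_{[t]},\qquad Z'=U^\ell-\bar m/a .
\]
Lemma~\ref{lem_slow}(i) gives $\nm{m-\bar m}\le\ell\nm{\dot m}\le C\eta^2$. Together with Lemmas~\ref{lem_slow}(ii) and~\ref{lem_restart}, this yields $\nm{Z^H-Z'}_*\le C\eta$.

Let $\theta$ be the nondecreasing function of Lemma~\ref{lem_dual}(ii). By Lemma~\ref{lem_monotone}, the time average of $\EE^\QQ[\theta(m)z(m,u)]$ is at least $-C|\alpha|$, and $\nm{z(m,u)}\le C$. The function $\theta$ is bounded and has Lipschitz constant $C/\eta$. Replacing $m$ by $\bar m$ therefore changes this average by at most $C\eta$. Hence
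\begin{equation}\label{upper}
\cP_\tau(Z^H)\le J(Z',u)+\frac1\tau\EE^\QQ\int_0^\tau\theta(\bar m_t)z(\bar m_t,u_t)\ud t+C\eta .
\end{equation}
Define
\[
\Xi_k=\int_{k\ell}^{(k+1)\ell}\Big(f(Z'_t)-\frac{\bar m_t\theta(\bar m_t)}{\kappa_+}\Big)\ud t+\int_{k\ell}^{(k+1)\ell}\Big(b(Z'_t)+\frac{1-\kappa}{\kappa_+}\theta(\bar m_t)\Big)\ud W_t .
\]
Multiplied by $\tau$, the first two terms on the right of \eqref{upper} equal $\EE^\QQ\sum_k\Xi_k$ minus the entropy of $\QQ$. By the Gibbs inequality, this is at most $\log\EE\exp\sum_k\Xi_k$.

The variable $m_{k\ell}$ is determined by $W$ up to time $k\ell$, and under $\PP$ the later increments of $W$ are independent of that past. Consequently,
\[
\frac1\ell\log\EE\big[e^{\Xi_k}\,\big|\,W_s,\,s\le k\ell\big]
=\Lambda_\ell\Big(m_{k\ell},\frac{1-\kappa}{\kappa_+}\theta(m_{k\ell})\Big)-\frac{m_{k\ell}\theta(m_{k\ell})}{\kappa_+}\le\Pi(\kappa)+C\eta ,
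\]
by Lemmas~\ref{lem_markov} and~\ref{lem_dual}(ii). Successive conditioning gives $\cP_\tau(Z^H)\le\Pi(\kappa)+C\eta$.

\medskip
\noindent\emph{Lower bound.}
By Lemma~\ref{lem_dual}(i), the supremum \eqref{Pi} is attained by some $\kappa'$ and phases $(m_i,w_i)$ with weights $p_i$ and $|w_i|\le C$. Let $\bar w=p_1w_1+p_2w_2$.

We first choose a period. The number $\Delta_0=(\kappa')^{1/\alpha}$ lies in $[1,\tau]$, so $\Delta_1=\max(\Delta_0,\eta^{-6})\le\tau$. Take $\Delta\in[\Delta_1,2\Delta_1]$ such that $\tau/\Delta$ is an integer. Since $1\le\Delta/\Delta_0\le2\eta^{-6}$ and $|\alpha|\le\eta^6$,
\begin{equation}\label{gain}
|\kappa'\Delta^{-\alpha}-1|\le C\eta .
\end{equation}
Let $(m^\circ_t,w_t)$ be $\Delta$-periodic, equal to $(m_1,w_1)$ on $[0,p_1\Delta)$ and to $(m_2,w_2)$ on $[p_1\Delta,\Delta)$. The blocks in which it switches occupy a fraction at most $2\ell/\Delta\le2\eta^2$ of $[0,\tau]$.

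We have $w-m^\circ=\kappa\bar w+\kappa'(w-\bar w)$. Set $w^*=(1/\psi_0)(\partial)(w-m^\circ)$. Lemma~\ref{lem_wave} and \eqref{gain} give the first bound below. The second follows from it, \eqref{psi} and Lemma~\ref{lem_slow}(i):
\begin{equation}\label{wstar}
\nm{w^*-w}\le C\eta,\qquad \nm{\cM w^*-m^\circ}=\nm{\widetilde{w^*}-w}\le C\eta .
\end{equation}

Next we realize each phase on one block. Let $h_i$ minimize $\Lambda_\ell(m_i,h)-hw_i$; by Lemma~\ref{lem_markov}, $|h_i|\le C$. Let $\QQ_i$ be the maximizing measure for $\Lambda_\ell(m_i,h_i)$ on $[0,\ell]$. The first-order condition for $h_i$ reads $\EE^{\QQ_i}W_\ell=\ell w_i$. Thus the reward $J$ of $U-m_i/a$ under $\QQ_i$ equals
\begin{equation}\label{blockreward}
\Lambda_\ell(m_i,h_i)-h_iw_i\ge L(m_i,w_i)-C\eta .
\end{equation}

Build a process $W'$ by joining independent pieces. On each block, use the law $\QQ_i$ of the phase at its left endpoint. Let $u'$ be the drift of $W'$, and let $\QQ$ be the law of
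\[
W_t=W'_t+\int_0^t(w^*_s-w_{[s]})\ud s .
\]
The drift of $W$ is $u=w^*+\zeta$, where $\zeta_t=u'_t-w_{[t]}$. Moreover, $\nm{u'}\le C$ and $\nm{u-u'}\le C\eta$.

The restrictions of $\zeta$ to different blocks are independent. On each block, $\EE\int\zeta=0$ and $\EE\int\zeta^2\le C\ell$. Hence $I_t=\int_0^t\EE\zeta_s\ud s$ satisfies $|I_t|\le C\ell$. Let $\jmath$ be the kernel of $\cM$. Lemma~\ref{lem_slow}(i), with Cauchy--Schwarz on each block for the variance, gives
\[
\nm{\cM\EE\zeta}=\Big\lVert\frac{\ud}{\ud t}\cM I\Big\rVert\le C|\alpha|\ell,\qquad
\Var\big((\cM\zeta)_t\big)\le C\ell\int_0^\tau\jmath^2\le C\ell\alpha^2 .
\]
With \eqref{wstar}, it follows that $\nm{\cM u-m^\circ}\le C\eta$.

Now put $Z'_t=\int_{[t]}^te^{-a(t-s)}\ud W'_s-m^\circ_{[t]}/a$. We pass from $Z^H$ to $Z'$ in four steps, each of which costs at most $C\eta$ in $\nm\cdot_*$. First replace $Z^H$ by $U-m^\circ/a$, using Lemma~\ref{lem_slow}(ii). Then replace $W$ by $W'$ in $U$, which costs at most $\nm{u-u'}/a$. Then restart at each block, using Lemma~\ref{lem_restart}. Finally replace $m^\circ_t$ by $m^\circ_{[t]}$, which affects only the switching blocks. By \eqref{gibbs}, \eqref{stab} and \eqref{blockreward},
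\[
\cP_\tau(Z^H)\ge J(Z^H,u)\ge J(Z',u')-C\eta\ge p_1L(m_1,w_1)+p_2L(m_2,w_2)-C\eta=\Pi(\kappa)-C\eta .\qedhere
\]
\end{proof}

\subsection{The long-run rate}

\begin{cor}\label{cor_long}
Fix $\eps>0$. Under the model assumptions, for $H\in(0,\half]$ the rate $R_T^{\eps,H}$ converges in $L^2$ as $T\to\infty$ to a constant $R_\infty^{\eps,H}$. This constant is continuous in $H$ on $(0,\half)$, and
\[
R_\infty^{\eps,1/2}=\cR(1),\qquad |R_\infty^{\eps,H}-\cR(0)|\le C'(\half-H)^{1/6}\quad\text{for }\tfrac14\le H<\half .
\]
\end{cor}

\begin{proof}
Since $\cK_H\in L^2$, the double integral in \eqref{history} tends to $0$. The limit therefore exists by Lemma~\ref{lem_restart}. Continuity follows from \eqref{stab} and
\[
\nm{Z^H-Z^{H'}}\le\nm{\cK_H-\cK_{H'}}_{L^2}+\nm u\sup_{\omega\in\RR}|\widehat\cK_H(i\omega)-\widehat\cK_{H'}(i\omega)| ,
\]
because by \eqref{kernel} both terms vanish as $H'\to H\in(0,\half)$. For the last two claims, let $T\to\infty$ in Theorem~\ref{thm_main} and use the continuity of $\Pi$ from Lemma~\ref{lem_dual}(i).
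\end{proof}

Without correlation, the whole function $\Pi$ has a simple form.

\begin{prop}\label{prop_rho0}
Let $\rho=0$, and let $e_0(c)$ be the principal eigenvalue of $\half\partial_y^2+(c-ay)\partial_y+\eps\frac{1-\gamma}{2\gamma}\lambda^2(y)$. For the data \eqref{data}, $\Pi(1)=e_0(0)$ and
\[
\Pi(\kappa)=\min_c\Big\{e_0(c)+\frac{c^2}{2(1-\kappa^2)}\Big\}\quad(\kappa<1),\qquad
\Pi(\kappa)=\max_c\Big\{e_0(c)-\frac{c^2}{2(\kappa^2-1)}\Big\}\quad(\kappa>1).
\]
In particular, $\Pi(\infty):=\lim_{\kappa\to\infty}\Pi(\kappa)=\sup e_0$. If $\lambda^2$ is monotone and not constant, then $\Pi(0)<\Pi(1)<\Pi(\infty)$ for every $\eps>0$.
\end{prop}

\begin{proof}
Here $b=0$ and $\Lambda(m,h)=\half h^2+e_0(h-m)$. The function $F(c)=\half c^2+e_0(c)=\Lambda(0,c)$ is convex. If $F^*$ is its Legendre transform and $y=w-m$, then
\[
L(m,w)=-F^*(y)+\half(y^2-w^2).
\]
In \eqref{Pi}, the corresponding variable is $\mathsf y=\kappa\EE\sw+\kappa'(\sw-\EE\sw)$. If $\kappa\le1$, then $\Var\mathsf y\le\Var\sw$, and Jensen's inequality gives $\Pi=\Pi_1$. If $\kappa>1$, then $\EE\sw^2\ge\EE\mathsf y^2/\kappa^2$, which gives the same conclusion. Thus
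\[
\Pi(\kappa)=\sup_w\big\{-F^*(\kappa w)+\half(\kappa^2-1)w^2\big\}.
\]
For $\kappa<1$, the stated formula follows by Fenchel duality. For $\kappa>1$, write $\half(\kappa^2-1)w^2=\sup_c\{\kappa wc-\frac{\kappa^2c^2}{2(\kappa^2-1)}\}$ and exchange the two suprema.

Finally, $e_0(c)=\cE(0,f(\cdot+c/a))$. Let $\varphi>0$ be the maximizer in \eqref{rayleigh} at $c=0$. Then $e_0(c)-e_0(0)\ge\int(f(\cdot+c/a)-f)\varphi^2$ for all $c$, so $e_0'(0)=a^{-1}\int f'\varphi^2$. This is nonzero if $\lambda^2$ is monotone and not constant, and both strict inequalities follow.
\end{proof}

In that case, letting first $T\to\infty$ and then taking $H\uparrow\half$, $H=\half$ or $H\downarrow\half$ gives three different rates. For $H>\half$, this is meant in the sense that $\limsup_{T\to\infty}\nm{R_T^{\eps,H}-\cR(\infty)}_{L^2(\PP)}\to0$ as $H\downarrow\half$.

\subsection{The hedging demand under fast mean reversion}

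We now expand the limit $\cR$ for small $\eps$. Denote by $\av\cdot$ the average under $\mathcal N(0,1/(2a))$, and define
\[
\chi(y)=\int_0^\infty e^{-at}\,\EE\big[(\lambda\lambda')(ye^{-at}+U_t)\big]\ud t,\qquad \chi_\kappa=\chi-(1-\kappa)\av\chi .
\]
These functions are bounded and Lipschitz, and $\av\chi=\av{\lambda\lambda'}/a$.

Given a bounded Lipschitz function $r$, consider the strategy $\vartheta=\lambda/\gamma+\sqrt\eps\,r$. The choice $r=0$ is the myopic strategy $\pi^{(0)}$ of \cite{FH18b}. Let $\cR^r=\Pi/((1-\gamma)\eps)$, with $\Pi$ computed from the data \eqref{datafb}. By Theorem~\ref{thm_main}, the rate of this strategy tends to $\cR^r(\kappa)$ when $H\to\half$, $T\to\infty$ and $(T/\eps)^{H-1/2}\to\kappa$.

\begin{theo}\label{thm_fast}
Fix a bounded Lipschitz $r$ and $\bar\kappa\in[1,\infty)$. Under the model assumptions, as $\eps\to0$ and uniformly in $\kappa\in[0,\bar\kappa]$,
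\begin{align}
\cR(\kappa)&=\frac{\av{\lambda^2}}{2\gamma}+\sqrt\eps\,\frac\beta\gamma\av{\lambda\chi_\kappa}+O(\eps),\label{fastvalue}\\
\cR(\kappa)-\cR^r(\kappa)&=\frac{\gamma\eps}2\av{\Big(r-\frac\beta\gamma\chi_\kappa\Big)^2}+O(\eps^{3/2}).\label{fastloss}
\end{align}
\end{theo}

\begin{proof}
Put $b_0=\sqrt\eps\beta\lambda$ and $v_0=\eps\frac{1-\gamma}{2\gamma}\lambda^2$. The data $(b,v)$ in \eqref{data} and \eqref{datafb} are respectively
\[
(b_0,\;v_0/q)\qquad\text{and}\qquad\big(b_0+\eps\gamma\beta r,\;v_0-\half\eps^2\gamma(1-\gamma)r^2\big).
\]
Apply Lemma~\ref{lem_weak}, noting that $\chi_\kappa[v_0]=\eps\frac{1-\gamma}\gamma\chi_\kappa$. This gives \eqref{fastvalue}.

By the same lemma, every term in the Taylor series of $\Pi$ contains $v$. Among the terms of degree at least three, only the one that is linear in $v$ and quadratic in $b$ can exceed $O(\eps^{5/2})$. Its contributions to $\cR$ and $\cR^r$ agree to leading order, because the factors $q$ and $1/q$ cancel. Therefore
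\[
(1-\gamma)\eps(\cR-\cR^r)=\eps^2\Big[\half\Big(\frac1q-1\Big)\Big(\frac{1-\gamma}\gamma\Big)^2\av{\chi_\kappa^2}-(1-\gamma)\beta\av{r\chi_\kappa}+\half\gamma(1-\gamma)\av{r^2}\Big]+O(\eps^{5/2}).
\]
Since $1/q-1=\rho^2(1-\gamma)/\gamma$, this is \eqref{fastloss}.
\end{proof}

The best correction is thus $r=\beta\chi_\kappa/\gamma$. At $\kappa=1$ it is the Markovian hedge $\beta\chi/\gamma$. At $\kappa=0$ it is the same function with its mean removed. To leading order, the losses at $\kappa=0$ are
\[
\frac{\eps\beta^2}{2\gamma}\Var(\chi)\quad\text{without hedging},\qquad \frac{\eps\beta^2}{2\gamma}\av\chi^2\quad\text{with the Markovian hedge}.
\]
The map $\lambda\lambda'\mapsto\chi$ divides the $k$th Hermite coefficient by $a(k+1)$, so $\Var(\chi)\le\Var(\lambda\lambda')/(4a^2)$. Hence, for $\rho\ne0$ and small $\eps$, the Markovian hedge is worse than no hedge whenever $\Var(\lambda\lambda')<4\av{\lambda\lambda'}^2$.

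Consider the Sharpe ratio in the numerical section of \cite{FH18b}, with $\sigma_{ou}^2=1/(2a)$. There $\lambda\lambda'(y)$ is proportional to $e^{-y^2/(8\sigma_{ou}^2)}$, and
\[
\Var(\lambda\lambda')/\av{\lambda\lambda'}^2=\tfrac54\sqrt{2/3}-1<0.021 .
\]
At $\kappa=0$, the leading loss of the Markovian hedge is then more than $190$ times that of the myopic strategy.

\subsection{A model with two phases}

One phase is enough when $\rho=0$, and also when $\eps$ is small and $\kappa$ is bounded. It is not enough in general.

\begin{prop}\label{prop_two}
Let $\gamma<1$, $|\beta|>a$ and $0\le\kappa<a/|\beta|$. Take $\lambda(y)=\operatorname{sgn}(\beta)\lambda_*(y/\sqrt\eps)$, where $\lambda_*(y)=2y/(1+y^2)$. For the data \eqref{data} and all sufficiently large $\eps$, we have $\Pi(\kappa)>\Pi_1(\kappa)$. Moreover, any choice of maximizers in \eqref{Pi} satisfies $\kappa'\to a/|\beta|$ as $\eps\to\infty$.
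\end{prop}

\begin{proof}
Only $\beta\lambda$ and $\lambda^2$ matter, so we assume $\beta>0$. In this proof, $C$ does not depend on $\eps$. Put $v_*=\frac{1-\gamma}{2q\gamma}>0$ and
\[
\Sigma(m,u)=v_*\lambda_*^2\Big(\frac{u-m}a\Big)-\half\Big(u-\beta\lambda_*\Big(\frac{u-m}a\Big)\Big)^2 .
\]
Then $\Sigma\le C-u^2/4$. Also $\Sigma\le v_*$, with equality only at the two points $\pm(\beta-a,\beta)$.

A constant drift $w$ in \eqref{gibbs} shows that $L(m,w)\ge\av{(f+wb)(\cdot+\frac{w-m}a)}-\half w^2$. Taking $\sw=\pm\beta\sqrt\eps$ with equal weights and $\kappa'=a/\beta$, we obtain $\Pi(\kappa)\ge\eps v_*-o(\eps)$.

For an upper bound, expand the square in \eqref{rayleigh}, integrate the cross term by parts, and drop $\int(\varphi')^2$. Since $|b'|\le C$, formula \eqref{Lambda} with the substitution $u=m+ay$ gives
\[
\Lambda(m,h)\le\sup_u\big\{\eps\Sigma(m/\sqrt\eps,u/\sqrt\eps)+hu\big\}+C .
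\]
Hence $\eps^{-1}L(\sqrt\eps m,\sqrt\eps w)$ is at most the concave envelope of $\Sigma(m,\cdot)$ at $w$, plus $C/\eps$.

Take maximizers in \eqref{Pi} along a sequence $\eps\to\infty$, and divide $\sm$ and $\sw$ by $\sqrt\eps$. By the two bounds, there are random variables $\su$ with $\EE[\su|\sw]=\sw$ and $\EE\Sigma(\sm,\su)\to v_*$. The pairs $(\sm,\su)$ are then bounded in $L^2$, and every limit law is carried by $\pm(\beta-a,\beta)$. We have $\EE\sm=(1-\kappa)\EE\su$ and $\beta-a\ne(1-\kappa)\beta$. The two points must therefore have equal weights, and $\EE\sw\to0$.

Multiplying the definition of $\sm$ by $\arctan\sm$ and taking expectations gives
\[
\EE[\sm\arctan\sm]=(1-\kappa')\EE[\su\arctan\sm]+o(1).
\]
Thus $1-\kappa'\to(\beta-a)/\beta$, as claimed. A one-phase maximizer could be written with $\kappa'=1$, so none exists for large $\eps$.
\end{proof}

In this model, the measure constructed in the proof of Theorem~\ref{thm_main} alternates between the two phases. As $H\uparrow\half$ its period is of order $(\kappa')^{1/\alpha}$, which is exponentially large in $1/(\half-H)$.

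\subsection{Comparison with the Markovian case}

By Corollary~\ref{cor_long} and \eqref{fastvalue}, the jump of the long-run rate is
\begin{equation}\label{jump}
R_\infty^{\eps,1/2}-\lim_{H\uparrow1/2}R_\infty^{\eps,H}=\sqrt\eps\,\frac{\rho(1-\gamma)}{a\gamma^2}\av\lambda\av{\lambda\lambda'}+O(\eps).
\end{equation}
We can compare this with the other order of limits. For fixed $H<\half$ and $\eps\to0$, the expansion of \cite{FH18b} corrects the rate by $\sqrt\eps\,\beta\overline D/\gamma$, where
\[
\overline D=\int_0^\infty\EE\big[\lambda(Y^{1,H}_0)(\lambda\lambda')(Y^{1,H}_s)\big]\cK_H(s)\ud s .
\]
Since $\int\cK_H=0$, the expectation may be replaced by the covariance $c_H(s)$. This covariance converges pointwise as $H\uparrow\half$, and $|c_H(s)|$ is at most a constant times $|\EE Y_0^{1,H}Y_s^{1,H}|$. The latter function converges in $L^2(\ud s)$, because the spectral densities do. Hence both $c_H$ and $\cK_H$ converge in $L^2$, and
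\[
\lim_{H\uparrow1/2}\overline D=\int_0^\infty c_{1/2}(s)e^{-as}\ud s=\av{\lambda\chi_0}.
\]
This agrees with \eqref{fastvalue} at $\kappa=0$.

The limit $\overline D'$ displayed in Section~3.5 of the arXiv version of \cite{FH18b} is what one obtains by passing to the limit under the integral without centering. It equals the Markovian coefficient $\av{\lambda\chi}$. The non-commutation stated there is therefore correct when $\rho\av\lambda\av{\lambda\lambda'}\ne0$, but the constant has to be replaced by $\av{\lambda\chi_0}$. The difference comes from the negative tail of $\cK_H$, which carries a mass $-1/a$ off to infinity.

\section{Conclusion}\label{sec_concl}

For power utility and a bounded smooth Sharpe ratio, a fractional factor with $H$ close to $\half$ affects the certainty-equivalent rate at long horizons through the number $(T/\eps)^{H-1/2}$. The rate is computed from at most two Markovian phases. Its long-run limit can jump at $H=\half$, although the factor and its ergodic means are continuous there.

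We do not claim that the exponent $1/6$ is sharp. The constant in Theorem~\ref{thm_main} depends on $\eps$, and Theorem~\ref{thm_fast} concerns the limit $\eps\to0$ taken last. Unbounded Sharpe ratios, and the existence of $\Pi(\infty)$ when $\rho\ne0$, are not treated here.

\appendix
\section{Technical Lemmas}\label{app}

\begin{lem}\label{lem_restart}
Let $K\in L^1\cap L^2$, $Z_t=\int_0^tK(t-s)\ud W_s$ and $Z^\ell_t=\int_{[t]}^tK(t-s)\ud W_s$, where $[t]=\ell\lfloor t/\ell\rfloor$. Set
\[
\varpi(\ell)^2=\frac1\ell\int_0^\ell\Big[\int_t^\infty K^2+\Big(\int_t^\infty|K|\Big)^2\Big]\ud t .
\]
If $\tau/\ell$ is an integer, then $\nm{Z-Z^\ell}_*^2\le\varpi(\ell)(1+\nm u)$ under any $\QQ$ with drift $u$. For every constant $c$, the limit of $\cP_\tau(Z+c)$ as $\tau\to\infty$ exists and is within $C\varpi(\ell)^{1/2}$ of $\cP_\ell(Z+c)$. For $K=\cK_{1/2}$, we have $\varpi(\ell)\le C\ell^{-1/2}$.
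\end{lem}

\begin{proof}
We use $(|x|\wedge1)^2\le|x|$ and $Z_t-Z_t^\ell=\int_0^{[t]}K(t-s)(\ud\widetilde W_s+u_s\ud s)$. The stochastic integral has second moment at most $\int_{t-[t]}^\infty K^2$. By Fubini's theorem, the time integral of the absolute value of the drift part is at most
\[
\int_0^\tau|u_s|\Big(\int_{[s]+\ell-s}^\infty|K|\Big)\ud s .
\]
Cauchy--Schwarz gives the first claim.

By independence of the blocks under $\PP$, $\cP_{n\ell}(Z^\ell+c)=\cP_\ell(Z+c)$. So \eqref{gibbs} and \eqref{stab} give $|\cP_{n\ell}(Z+c)-\cP_\ell(Z+c)|\le C\varpi(\ell)^{1/2}$. By Girsanov's theorem, $\tau\cP_\tau$ is Lipschitz in $\tau$ with constant $\sup|v|$. The upper and lower limits of $\cP_\tau$ are thus within $C\varpi(\ell)^{1/2}$ of $\cP_\ell$. They coincide because $\varpi(\ell)\to0$. The last claim is a direct computation.
\end{proof}

\begin{lem}\label{lem_markov}
Formula \eqref{Lambda} holds, and $|\Lambda_\ell-\Lambda|=O(\ell^{-1/4})$ uniformly for $m\in\RR$ and $h$ in bounded sets. The function $\Lambda_\ell$ is smooth and convex in $h$. Both $\Lambda_\ell$ and $\Lambda$ satisfy
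\[
|\Lambda(m,h)-\half h^2|\le C(1+|h|),\qquad|\Lambda(m,h)-\Lambda(m',h)|\le C(1+|h|)|m-m'| .
\]
Moreover, $|L(m,w)+\half w^2|\le C(1+|w|)$, the function $L$ is Lipschitz on every strip $\RR\times[-A,A]$, and $\Lambda(m,h)=\sup_w\{L(m,w)+hw\}$.
\end{lem}

\begin{proof}
As a function of $h$, $\ell\Lambda_\ell$ is the logarithm of a Laplace transform. By Girsanov's theorem, $\Lambda_\ell$ lies between the infimum and the supremum of $f+\half(b+h)^2$. With $b+h$ in place of $b$, the optimal drift satisfies $\nm u\le C(1+|h|)$, while \eqref{stab} with $u=u'$ is unchanged. This gives the Lipschitz bound in $m$. Lemma~\ref{lem_restart} gives the convergence and its rate.

The claims on $L$ follow by convex duality. Indeed, the infimum defining $L$ is attained at some $|h|\le C(1+|w|)$, and $L$ is concave in $w$.

It remains to identify the limit. Let $\mathcal A=\half\partial_y^2+(b+h-m-ay)\partial_y+f+\half(b+h)^2$. By the Girsanov and Feynman--Kac formulas, $e^{\ell\Lambda_\ell}=(e^{\ell\mathcal A}1)(-m/a)$. The operator $\mathcal A$ is self-adjoint in $L^2(\nu)$, for a probability measure $\nu$ with Gaussian tails. Its ground state is positive, so $\ell^{-1}\log\int e^{\ell\mathcal A}1\ud\nu$ tends to its principal eigenvalue. For fixed $h$, \eqref{stab} shows that moving the starting point by $y$ changes $\log e^{\ell\mathcal A}1$ by $O(\sqrt{|y|\ell})$. Since $\log\int e^{c\sqrt{|y|\ell}}\ud\nu(y)=o(\ell)$ for every real $c$, formula \eqref{Lambda} follows.
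\end{proof}

\begin{lem}\label{lem_dual}
The following hold with constants independent of $\kappa\ge0$.
\begin{enumerate}
\item[(i)] The supremum \eqref{Pi} is attained with $|\sw|\le C$, and $\Pi$ is bounded and Lipschitz.
\item[(ii)] For every $\eta\in(0,1]$ there is a nondecreasing function $\theta$, with $|\theta|\le C$ and Lipschitz constant $C/\eta$, such that
\[
\Lambda\Big(m,\frac{1-\kappa}{\kappa_+}\theta(m)\Big)-\frac{m\theta(m)}{\kappa_+}\le\Pi(\kappa)+C\eta\qquad\text{for all }m\in\RR .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We first show that, for some constant $C_0$,
\begin{equation}\label{cone}
L(m,w)\le\Pi_1(\kappa)+C_0|z(m,w)| .
\end{equation}
Since $\Pi_1\ge L(0,0)$ and $L\le C-w^2/4$, only the case $|z|\le1$, $|w|\le C$ needs an argument. The point $(m,w)$ is within distance $2|z|$ of the line $\{z=0\}$: move $m$ if $\kappa\le2$, and move $w$ otherwise. The Lipschitz property of $L$ then gives \eqref{cone}.

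(i) In \eqref{Pi} we have $z(\sm,\sw)=\frac{\kappa'-\kappa}{\kappa_+}(\sw-\EE\sw)$. Label the two phases so that $|w_2|\ge|w_1|$, and write $z_i=z(m_i,w_i)$. Then $p_1|z_1|=p_2|z_2|\le2p_2|w_2|$, and \eqref{cone} gives
\[
\EE L(\sm,\sw)\le p_1\Pi_1+p_2\big(2C_0|w_2|+C-w_2^2/4\big).
\]
This is at most $\Pi_1$ once $|w_2|$ exceeds a constant. The supremum $\Pi_1$ is itself attained at a bounded $w$, so we may restrict to $|\sw|\le C$. Now write $\sm=(1-\kappa)[\EE\sw+t(\sw-\EE\sw)]$ with $t\in[0,1]$. The claims follow from compactness and Lemma~\ref{lem_markov}.

(ii) Take two phases $(m',w')$ and $(m,w)$ with $m'\le m$ and $z'<0<z$, where $z'=z(m',w')$ and $z=z(m,w)$. Then
\[
(1-\kappa)(w-w')=\kappa_+(z-z')+(m-m').
\]
Hence $m-m'=t(1-\kappa)(w-w')$ for some $t\in[0,1)$. With the weights that make the mean of $z$ vanish, the pair is admissible in \eqref{Pi}. It follows that
\begin{equation}\label{pair}
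\frac{L(m',w')-\Pi}{|z'|}\le\frac{\Pi-L(m,w)}z .
\end{equation}
Define
\[
\theta_0(m)=\max\Big\{-C_0,\;\sup_{m'\le m,\;z(m',w')<0}\frac{L(m',w')-\Pi}{|z(m',w')|}\Big\}.
\]
This function is nondecreasing, and $|\theta_0|\le C_0$ by \eqref{cone}. We claim that $L(m,w)+\theta_0(m)z(m,w)\le\Pi$ everywhere. For $z<0$ this follows from the definition of $\theta_0$. For $z\ge0$ it follows from \eqref{cone} and \eqref{pair}.

Taking the supremum over $w$ gives the inequality in (ii) for $\theta_0$, with no error term. Apply it at $m+t$ for $t\in[0,\eta]$. Replace $m+t$ by $m$ everywhere except inside $\theta_0$, which costs at most $C\eta$. Averaging over $t$ and using convexity in $h$ proves the claim for $\theta(m)=\eta^{-1}\int_0^\eta\theta_0(m+t)\ud t$.
\end{proof}

In the next three lemmas, $0<|\alpha|\le\frac14$, $\tau>1$ and $\kappa=\tau^\alpha$. Plancherel's theorem with the weight $e^{-\delta t}$ gives
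\begin{equation}\label{planch}
\int_0^\tau|k(\partial)\xi|^2\ud t\le\frac{e^2}{2\pi}\int_\RR|k\widehat\xi\,|^2(\delta+i\omega)\ud\omega .
\end{equation}
By causality, $k(\partial)$ therefore has norm at most $e\sup_{\operatorname{Re}s=\delta}|k(s)|$ on $L^2(0,\tau)$. We also use the bound $|e^\zeta-1|\le|\zeta|\max(1,|e^\zeta|)$ for complex $\zeta$.

\begin{lem}\label{lem_slow}
Let $\QQ$ have drift $u$, and let $m=\cM u$.
\begin{enumerate}
\item[(i)] The process $m$ is absolutely continuous, $m_0=0$, and $\nm{\widetilde u-u}+\nm{\dot m}\le C|\alpha|\nm u$. This holds for any square-integrable $u$. The operator $\cM$ is convolution with a function $\jmath$ satisfying $\int_0^\tau\jmath^2\le C\alpha^2$.
\item[(ii)] We have $\nm{\cK_H-\cK_{1/2}}_{L^2}\le C|\alpha|$ and $\nm{Z^H-U+m/a}\le C|\alpha|(1+\nm u)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $\operatorname{Re}s\ge\delta$, we have $\psi_0/\psi=(1+\delta/s)^\alpha=1+O(|\alpha|)$. In the right half-plane,
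\[
|\psi'(s)|\le|\alpha|\,|s+1|^{\alpha-1}|s+\delta|^{-\alpha-1}\le|\alpha|\min(|s|^{-2},|s|^{-5/4}).
\]
Integrating along the ray from $s$ to infinity gives $|1-\psi(s)|\le4|\alpha|\min(|s|^{-1},|s|^{-1/4})$. On the line $\operatorname{Re}s=\delta$, the multiplier $M=(1-\psi)\psi_0/\psi$ of $\cM$ thus satisfies $|sM|\le C|\alpha|$ and $\int|M|^2\le C\alpha^2$. The claims follow from Plancherel's theorem.

(ii) We have
\[
|(i\omega)^{-\alpha}-1|\le C|\alpha|\big(1+\big|\log|\omega|\big|\big)\max(|\omega|,1/|\omega|)^{1/4}.
\]
With \eqref{kernel}, this proves the first bound, which controls the contribution of $\widetilde W$ to $Z^H-U$. The contribution of $u$ to $Z^H-U+m/a$ has multiplier
\[
\frac{s^{-\alpha}-1}{s+a}+\frac Ma=\frac{s^{-\alpha}-\psi_0}{s+a}+\frac{\psi_0/\psi-1}{s+a}+\frac{sM}{a(s+a)} .
\]
The last two terms are $O(|\alpha|)$ by (i). So is the first, because
\[
|s^{-\alpha}-\psi_0|=|s|^{-\alpha}|1-(s+1)^\alpha|\le C|\alpha||s|^{3/4}.\qedhere
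\]
\end{proof}

\begin{lem}\label{lem_monotone}
Let $m=\cM u$. Then $\nm{z(m,u)}\le C\nm u$. For every bounded, continuous and nondecreasing function $\theta$,
\[
\frac1\tau\EE^\QQ\int_0^\tau\theta(m_t)\,z(m_t,u_t)\ud t\ge-C|\alpha|\,\nm u\sup|\theta| .
\]
\end{lem}

\begin{proof}
Put $\widetilde z=z(m,\widetilde u)=\kappa_+^{-1}(\psi-\kappa)(\partial)\widetilde u$. Since $|z(m,u)-\widetilde z|\le|u-\widetilde u|$, Lemma~\ref{lem_slow}(i) lets us work with $\widetilde z$. The first claim follows from $|\psi|\le\kappa_+$ in the right half-plane.

Suppose first that $\theta$ is constant. In the right half-plane, $|\psi'(s)|\le\kappa_+|\alpha|/|s+\delta|$. Integrating from $0$ to $s$ gives
\[
|\psi(s)-\kappa|\le C\kappa_+|\alpha|\log(1+\tau|s|).
\]
The function $k$ with Laplace transform $(\psi-\kappa)/(\kappa_+s)$ therefore satisfies $\int_0^\tau k^2\le C\alpha^2\tau$. Since $\int_0^\tau\widetilde z\ud t=(k*\widetilde u)(\tau)$, Cauchy--Schwarz proves the claim for constants.

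We may now assume $\theta(0)=0$. We have $\kappa_+\widetilde z=\Psi(\partial)m$, where
\[
\Psi=\frac{\psi-\kappa}{1-\psi}.
\]
This function is holomorphic outside $[-1,-\delta]$, is real on the rest of the real axis, and vanishes at $0$. It also maps the upper half-plane into itself. Indeed, if $\alpha<0$, both $\psi$ and $\zeta\mapsto(\zeta-\kappa)/(1-\zeta)$ preserve the sign of the imaginary part. If $\alpha>0$, both reverse it. The Nevanlinna representation then gives $c\ge0$ and a finite positive measure $\nu$ on $[\delta,1]$ such that
\[
\Psi(s)=cs+\int\frac s{s+x}\,\nu(\mathrm dx).
\]
Let $m^x$ solve $\dot m^x=x(m-m^x)$ with $m^x_0=0$. Then $\kappa_+\widetilde z=c\dot m+\int(m-m^x)\,\nu(\mathrm dx)$.

Put $\Theta(y)=\int_0^y\theta\ge0$. By monotonicity of $\theta$,
\[
\theta(m)(m-m^x)\ge\theta(m^x)(m-m^x)=\frac1x\frac{\ud}{\ud t}\Theta(m^x).
\]
Hence, on every path,
\[
\kappa_+\int_0^\tau\theta(m_t)\widetilde z_t\ud t\ge c\,\Theta(m_\tau)+\int\frac{\Theta(m^x_\tau)}x\,\nu(\mathrm dx)\ge0 .\qedhere
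\]
\end{proof}

\begin{lem}\label{lem_wave}
Let $\Delta\in[1,\tau]$. Let $\xi$ be a $\Delta$-periodic step function with mean zero, at most two jumps per period, and $|\xi|\le1$. Then
\[
\big\lVert(\kappa/\psi_0-1)(\partial)1\big\rVert+\big\lVert(\Delta^\alpha/\psi_0-1)(\partial)\xi\big\rVert\le C|\alpha| .
\]
\end{lem}

\begin{proof}
Let $\operatorname{Re}s=\delta$ and $\varrho=\Delta|s|$. The modulus of $\Delta s/(s+1)$ lies between $\varrho/(1+\varrho)$ and $\varrho$. Therefore
\[
|\Delta^\alpha/\psi_0(s)-1|\le C|\alpha|\max(\varrho,1/\varrho)^{1/3}.
\]
For the first term, use this bound with $\Delta=\tau$, so that $\varrho\ge1$. Since $\widehat1=1/s$, the integral in \eqref{planch} is at most $C\alpha^2\tau$.

For the second term, $\widehat\xi(s)=(1-e^{-s\Delta})^{-1}\int_0^\Delta e^{-st}\xi_t\ud t$. The last integral has modulus at most $C\Delta\min(\varrho,1/\varrho)$, by the zero mean and by direct integration. The integrand in \eqref{planch} is thus at most
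\[
C\alpha^2\Delta^2\min(1,\varrho^{-4/3})\,|1-e^{-s\Delta}|^{-2}.
\]
Over an interval of length $2\pi/\Delta$ in $\omega$, the last factor has integral
\[
\frac{2\pi}{\Delta(1-e^{-2\Delta/\tau})}\le\frac{C\tau}{\Delta^2}.
\]
Summing over consecutive intervals gives $C\alpha^2\tau\sum_{n\ge1}n^{-4/3}\le C\alpha^2\tau$.
\end{proof}

For a bounded Lipschitz function $v$, let $\phi$ solve $\half\phi''-ay\phi'=\av v-v$ in $L^2(\mathcal N(0,1/(2a)))$. Set $\chi[v]=\phi'$ and $\chi_\kappa[v]=\chi[v]-(1-\kappa)\av{\chi[v]}$. Differentiating $\phi(y)=\int_0^\infty(\EE v(ye^{-at}+U_t)-\av v)\ud t$ shows that $\chi[\lambda^2/2]=\chi$.

\begin{lem}\label{lem_weak}
Fix $\bar\kappa\ge1$, and let $b$ and $v$ range over finite-dimensional spaces of bounded Lipschitz functions. Put $\varsigma=\sup|b|+\sup|v|$. For small $\varsigma$ and $\kappa\in[0,\bar\kappa]$, we have $\Pi=\Pi_1$. This quantity is analytic in $(b,v,\kappa)$, vanishes when $v=0$, and satisfies
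\[
\Pi(\kappa)=\av v+\av{b\,\chi_\kappa[v]}+\half\av{\chi_\kappa[v]^2}+O(\varsigma^3).
\]
\end{lem}

\begin{proof}
The eigenvalue $\cE$ is holomorphic and bounded near $0$ in the supremum norm. It satisfies $\cE(b,0)=0$ and
\[
\cE(b+c,v)=\cE\big(b(\cdot+c/a),v(\cdot+c/a)\big),\qquad c\in\RR .
\]
By \eqref{Lambda} and Cauchy's estimates, $\Lambda-\half h^2$ is therefore $O(\varsigma)$ in $C^2(\RR\times[-3,3])$. Hence $L+\half w^2$ is $O(\varsigma)$ in $C^2(\RR\times[-2,2])$. Taking $h=w$ in the definition of $L$ also gives $L\le-\half w^2+\varsigma(1+|w|)$ everywhere.

Consider an admissible pair in \eqref{Pi}. If $|\EE\sw|>1$, the last bound gives $\EE L<L(0,0)$ for small $\varsigma$. Otherwise, put
\[
G(t)=L\big(\EE\sm+(1-\kappa')t,\;\EE\sw+t\big).
\]
Since $|1-\kappa'|\le\bar\kappa$, this function is concave on $[-1,1]$ for small $\varsigma$. For $|t|\ge1$,
\[
G(t)-G(0)-tG'(0)\le-\half t^2+O(\varsigma|t|)<0 .
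\]
So $G$ lies below its tangent at $0$, and $\EE L\le G(0)\le\Pi_1$. This proves $\Pi=\Pi_1$.

The same bounds show that $\Pi_1$ is the value of
\[
\Phi(w,h)=\half h^2-hw+\cE\big(b+h-(1-\kappa)w,\;v+hb\big)
\]
at a critical point of size $O(\varsigma)$. At $\varsigma=0$, the origin is a nondegenerate critical point. The analytic implicit function theorem gives local uniqueness and analyticity.

If $v=0$, then $\Phi(w,0)=0$ for all $w$, and $\partial_h\Phi(w,0)=-w+O(\varsigma)$ has a small zero. The critical point thus lies on $\{h=0\}$, and the critical value is $0$.

Finally, second-order perturbation theory gives
\[
\cE(b,v)=\av v+\av{b\,\chi[v]}+\half\av{\chi[v]^2}+O(\varsigma^3).
\]
Up to terms of degree three in $(b,v,w,h)$, we therefore have
\[
\Phi=\half h^2-hw+\av v+h\av b+\av{\big(b+h-(1-\kappa)w\big)\chi[v]}+\half\av{\chi[v]^2}.
\]
Stationarity in $w$ gives $h=-(1-\kappa)\av{\chi[v]}$. Substituting this value proves the formula.
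\end{proof}

\begin{thebibliography}{99}

\bibitem[Carr et~al.(2008)]{CEX08}
P.~Carr, C.-O. Ewald, and Y.~Xiao. On the qualitative effect of volatility and duration on prices of Asian options. \emph{Finance Research Letters}, 5, 2008.

\bibitem[Chau and R\'asonyi(2018)]{CR18}
H.~N. Chau and M.~R\'asonyi. On optimal investment with processes of long or negative memory. \emph{Stochastic Processes and their Applications}, 128, 2018. arXiv:1608.00768.

\bibitem[F\"ollmer(1985)]{Fo85}
H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69. Springer, 1985.

\bibitem[Fouque and Hu(2018a)]{FH18a}
J.-P. Fouque and R.~Hu. Optimal portfolio under fast mean-reverting fractional stochastic environment. \emph{SIAM Journal on Financial Mathematics}, 9, 2018. arXiv:1706.03139.

\bibitem[Fouque and Hu(2018b)]{FH18b}
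J.-P. Fouque and R.~Hu. Portfolio optimization under fast mean-reverting and rough fractional stochastic environment. \emph{Applied Mathematical Finance}, 25, 2018. arXiv:1804.03002.

\bibitem[Fouque and Hu(2019)]{FH19}
J.-P. Fouque and R.~Hu. Optimal portfolio under fractional stochastic environment. \emph{Mathematical Finance}, 29, 2019. arXiv:1703.06969.

\bibitem[Fouque et~al.(2017)]{FSZ17}
J.-P. Fouque, R.~Sircar, and T.~Zariphopoulou. Portfolio optimization and stochastic volatility asymptotics. \emph{Mathematical Finance}, 27, 2017.

\bibitem[Garnier and S{\o}lna(2018)]{GS18}
J.~Garnier and K.~S{\o}lna. Option pricing under fast-varying and rough stochastic volatility. \emph{Annals of Finance}, 14, 2018. arXiv:1707.00610.

\bibitem[Guasoni and Robertson(2012)]{GR12}
P.~Guasoni and S.~Robertson. Portfolios and risk premia for the long run. \emph{Annals of Applied Probability}, 22, 2012.

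\bibitem[Haress and Richard(2022)]{HR22}
E.~M. Haress and A.~Richard. Long time Hurst regularity of fractional SDEs and their ergodic means. arXiv:2206.06648, 2022.

\bibitem[Kato(1976)]{Ka76}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

\bibitem[Lebowitz and Penrose(1966)]{LP66}
J.~L. Lebowitz and O.~Penrose. Rigorous treatment of the van der Waals--Maxwell theory of the liquid-vapor transition. \emph{Journal of Mathematical Physics}, 7, 1966.

\bibitem[Merton(1969)]{Me69}
R.~C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Review of Economics and Statistics}, 51, 1969.

\bibitem[Richard and Talay(2016)]{RT16}
A.~Richard and D.~Talay. Lipschitz continuity in the Hurst parameter of functionals of stochastic differential equations driven by a fractional Brownian motion. arXiv:1605.03475, 2016.

\bibitem[Tehranchi(2004)]{Te04}
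M.~Tehranchi. Explicit solutions of some utility maximization problems in incomplete markets. \emph{Stochastic Processes and their Applications}, 114, 2004.

\bibitem[Valov and Meerson(2024)]{VM24}
A.~Valov and B.~Meerson. Dynamical large deviations of the fractional Ornstein--Uhlenbeck process. arXiv:2412.02398, 2024.

\bibitem[Zames and Falb(1968)]{ZF68}
G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM Journal on Control}, 6, 1968.

\end{thebibliography}

\end{document}
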